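# A Sharp Lower Bound on the Outage Tail of Random Matrix Diagonal Elements: The Case of I.I.D. Columns with Concentrated Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how thin the outage tail of a linear receiver can be made by changing the distribution of an $M\times N$ complex channel $H$, when $M/N$ has a positive finite limit. The signal to interference and noise ratio (SINR) is a function of one diagonal element of $(I+\rho H^\dagger H)^{-1}$. The columns of $H$ are i.i.d. and, apart from a common bounded receive correlation of fixed trace, isotropic and proper with concentrated quadratic forms. The entries of a column may be dependent, and no moment beyond the second is needed. At every threshold below the ergodic SINR we prove that the outage probability is at least $e^{-NJ-o(N)}$ for an explicit $J$. Columns uniform on a sphere attain this bound. If each column also carries an independent gain distributed as in Rayleigh fading, the best exponent is exactly the one computed by Moustakas. An example shows that the bound fails when users may have different distributions.

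## 1. Introduction

In a slowly varying multi-antenna or CDMA channel, the reliability of a linear receiver is measured by its outage probability, the probability that the SINR falls below a target. For large systems the SINR of the minimum mean square error (MMSE) receiver concentrates at an ergodic value [3] and has Gaussian fluctuations [4]. For Rayleigh fading its exact distribution is also known [5].

Moustakas [1] obtained the large deviations of the SINR for Rayleigh fading, by a Coulomb gas calculation that couples the eigenvalues to the eigenvector weights. Moustakas and Kazakopoulos [2] extended the result to correlated Gaussian channels.

The ergodic value holds far more widely. It only requires quadratic forms of the columns to concentrate, the condition behind the Marchenko–Pastur law [6, 7] and recent local laws [8]. This class contains many highly dependent ensembles, including algebraic signature sets. One may therefore hope to design an ensemble with the same ergodic SINR and a much thinner outage tail.

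The non-Gaussian large deviation results closest to this question concern extreme eigenvalues and assume independent entries [9, 10, 11]. In particular, Cook, Ducatez and Guionnet [11] show, for a broad class of sub-Gaussian Wigner matrices, that deviations of the top eigenvalue are at least as likely as in the Gaussian case. We know of no sharp outage bound for general columns with dependent entries.

In this paper we find the largest outage exponent among all i.i.d. ensembles that satisfy the concentration assumption (H) below. It belongs to the uniform distribution on the sphere. Within this class, the exponent of [1] can be improved by removing the fluctuations of the column norms, and no further.

The difficulty is that a fixed projection of a column need not be Gaussian, and may not fluctuate in modulus at all. Hall and Li [12] and Leeb [13] showed that *most* projections have nearly linear regressions. A tail bound needs to know *which* ones do. We show that all the obstructions lie in a set of subexponential covering number, and we use this to steer the interferers one at a time.

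Several tools are borrowed. The covering argument uses the Gaussian shift from the dual Sudakov inequality, as in Latała [14], and is related to Eldan's gradient complexity [15]. We also use the energy increment of Frieze and Kannan [16], the barrier method [17, 18], and a sequential change of measure in the style of Dupuis and Ellis [19].

*Outline:* Section 2 defines the model and states the results. Section 3 proves them. Section 4 examines the assumptions, and Section 5 concludes.

## 2. Problem Statement

Let $M/N\to\alpha\in(0,\infty)$, and let $\rho>0$ be the signal to noise ratio. The channel is
$$H=\Theta^{1/2}[h_1,\dots,h_N].$$
The receive correlation $\Theta\succeq0$ is deterministic, with $\operatorname{tr}\Theta=M$ and $\sup_N\|\Theta\|<\infty$. The vectors $h_j\in\mathbb C^M$ are i.i.d. with a law $\nu=\nu_N$ satisfying

**(H)** $\ \mathbb E\,hh^\dagger=I/N$, and
$$\delta_N:=\sup_{\|A\|\le1}\mathbb E\Big|h^\dagger Ah-\frac{\operatorname{tr}A}{N}\Big|+\sup_{\|A\|\le1}\mathbb E\,|h^TAh|\longrightarrow0 .$$

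The second term is a properness condition, which excludes real-valued columns. Examples are i.i.d. Gaussian or QPSK entries, the uniform law on the sphere of radius $\sqrt{M/N}$, and the chirp ensembles of Section 4.

### 2.1. MMSE Receiver

The SINR of user $N$ is $\rho z$, where
$$\frac1{1+\rho z}=\big[(I+\rho H^\dagger H)^{-1}\big]_{NN}.$$
Write $G_n=[h_1,\dots,h_n]$. The Schur complement formula gives
$$z=Z(h_N;G_{N-1}),\qquad Z(w;G):=\min_v\Big\{\|\Theta^{1/2}(w-Gv)\|^2+\frac{\|v\|^2}\rho\Big\}.\tag{1}$$
The function $\sqrt Z$ is a seminorm in $w$. It does not increase when columns are added or when $\rho$ grows.

The ergodic value $z_{\rm erg}$ of the uncorrelated channel is the positive root of
$$z+\frac{\rho z}{1+\rho z}=\alpha .$$
For $0<t<z_{\rm erg}$, the Rayleigh outage exponent of [1] is
$$I_\rho(t)=E_0(t)-E_0(z_{\rm erg}),\qquad E_0(t)=t-\alpha\ln t+\ln(\rho^{-1}+t).$$
Our bound is
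$$J_\rho(t)=\frac\alpha\rho\Big(\frac1t-\frac1{z_{\rm erg}}\Big)+(\alpha-1)\ln\frac{z_{\rm erg}}t+\ln\frac{\alpha-z_{\rm erg}}{\alpha-t}.$$
Equivalently,
$$J_\rho(t)=\Phi\Big(\frac\alpha t-1\Big)-\Phi(r_0),\qquad \Phi(r)=\alpha\ln(1+r)+\frac r\rho-\ln r,\qquad r_0=\frac\alpha{z_{\rm erg}}-1 .$$
The number $r_0$ solves $r_0/\rho+\alpha r_0/(1+r_0)=1$.

### 2.2. ZF Receiver

For $\alpha>1$, the normalized zero-forcing (ZF) SINR $z_{\rm zf}$ is the squared distance from the last column of $H$ to the span of the others. It equals $1/[(H^\dagger H)^{-1}]_{NN}$ when the inverse exists, and $z_{\rm zf}\le z$ for every $\rho$.

As $\rho\to\infty$ we have $z_{\rm erg}\downarrow\alpha-1$, and the two exponents tend to
$$I_\infty(t)=(\alpha-1)\ln\frac{\alpha-1}t+t-(\alpha-1),\qquad J_\infty(t)=(\alpha-1)\ln\frac{\alpha-1}t-\ln(\alpha-t).$$

### 2.3. Results

**Theorem 1.** *In the above model, assume (H). For $0<t<z_{\rm erg}$,*
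$$\liminf_{N\to\infty}\frac1N\ln\mathbb P(z\le t)\ge-J_\rho(t).$$
*If $\alpha>1$ and $0<t<\alpha-1$, the same holds with $z_{\rm zf}$ and $J_\infty$. In both cases the limit exists and equality holds when $\Theta=I$ and $\nu$ is uniform on the sphere of radius $\sqrt{M/N}$.*

**Theorem 2.** *Assume (H), and multiply column $j$ by $\sqrt{\Gamma_j}$, where the $M\Gamma_j$ are i.i.d. $\mathrm{Gamma}(M,1)$ variables independent of $h_1,\dots,h_N$. Then the bounds of Theorem 1 hold with $I_\rho,I_\infty$ in place of $J_\rho,J_\infty$. The i.i.d. Rayleigh channel attains them.*

The MMSE receiver has the largest SINR among linear receivers, so the MMSE bounds apply to every linear receiver.

The room for improvement over [1] is very different for the two receivers. For ZF it is bounded, since $J_\infty-I_\infty\le\alpha-1-\ln\alpha$. For MMSE, as $t\to0$, we have $I_\rho(t)\sim\alpha\ln(1/t)$ while $J_\rho(t)\sim\alpha/(\rho t)$.

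## 3. Technical Analysis

Multiplying each column by an independent uniform phase changes neither the SINR nor (H). We therefore assume that $\nu$ is phase invariant.

Put $X=\sqrt N\,h$, and identify $\mathbb C^M$ with $\mathbb R^{2M}$ through the inner product $a\cdot b=\operatorname{Re}a^\dagger b$. Then $\mathbb EX=0$ and $\mathbb E(a\cdot X)^2=\|a\|^2/2$. For every scalar random variable $\phi$, Bessel's inequality gives
$$\|\mathbb E[\phi X]\|^2\le\mathbb E|\phi|^2.\tag{2}$$
A real-linear map has the form $Ax=A_1x+A_2\bar x$ with $\|A_i\|\le\|A\|$. Hence (H) gives
$$\mathbb E\big|X\cdot AX-\tfrac12\operatorname{tr}_{\mathbb R}A\big|\le N\delta_N\|A\|.\tag{3}$$
Also $\|h\|^2\to\alpha$ in $L^1$, so $\|h\|^2$ is uniformly integrable. Below, $C$ denotes constants independent of $N$, and $\omega$ is a $\mathcal{CN}(0,1)$ variable.

### 3.1. Gaussian directions

Define
$$\psi(a)=\mathbb E\cos(2a\cdot X)=\mathbb Ee^{2ia\cdot X},\qquad D(a)=\nabla\psi(a)+2\psi(a)\,a .$$
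For Gaussian $X$ we have $\psi(a)=e^{-\|a\|^2}$ and $D\equiv0$. In general, (2) gives $\|\nabla\psi\|\le2$, so $\|D(a)\|\le2(1+\|a\|)$. Set
$$\mathcal D=\Big\{\frac{D(a)}{2(1+\|a\|)^2}:a\in\mathbb C^M\Big\},\qquad |u|_*=\sup_{d\in\mathcal D}d\cdot u .$$
The set $\mathcal D$ is phase invariant and lies in the unit ball. Thus $|\cdot|_*$ is a complex seminorm, with $|u|_*\le\|u\|$.

**Lemma 1.** *For each $\epsilon>0$, the set $\mathcal D$ has an $\epsilon$-net with $e^{o(N)}$ points.*

*Proof.* Consider the real symmetric matrix
$$\mathcal E(a)=\nabla^2\psi(a)+2\psi(a)I=-4\,\mathbb E\big[\cos(2a\cdot X)\,(X\otimes X-\tfrac12I)\big].$$
Its operator norm is at most $4$. Applying (3) with $A=\mathcal E(a)$ gives $\|\mathcal E(a)\|_{HS}^2\le16N\delta_N$.

Fix $B,T>0$ and let $g\sim\mathcal{CN}(0,T^2I/M)$. We claim that, uniformly in $\|a\|\le B$,
$$e^{T^2}D(a+g)-D(a)\to0\quad\text{in probability.}\tag{4}$$

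We have $\mathbb E_ge^{2ig\cdot X}=e^{-T^2\|X\|^2/M}$, and $\|X\|^2/M\to1$ in probability. With $\kappa=e^{-T^2}\psi(a)$, it follows from this and (2) that
$$\mathbb E_g\psi(a+g)=\kappa+o(1),\qquad\big\|\mathbb E_g\nabla\psi(a+g)-e^{-T^2}\nabla\psi(a)\big\|=o(1).$$
The Gaussian Poincaré inequality reads
$$\mathbb E\|F(g)-\mathbb EF(g)\|^2\le\frac{T^2}{2M}\,\mathbb E\|\nabla F(g)\|_{HS}^2 .$$
Applied to $\psi(a+g)$, it shows that $\psi(a+g)-\kappa\to0$ in $L^2$.

Apply it next to $F(g)=\nabla\psi(a+g)+2\kappa g$. The Jacobian of $F$ is $\mathcal E(a+g)-2(\psi(a+g)-\kappa)I$, whose mean squared Hilbert–Schmidt norm is $o(M)$. Therefore $F(g)-e^{-T^2}\nabla\psi(a)\to0$ in $L^2$. The identity
$$D(a+g)=F(g)+2\kappa a+2\big(\psi(a+g)-\kappa\big)(a+g)$$
now proves (4).

Suppose that $D(a_1),\dots,D(a_k)$ are $\epsilon$-separated, with $\|a_i\|\le B$. The sets
$$\Omega_i=\{y:\|e^{T^2}D(y)-D(a_i)\|<\epsilon/2\}$$
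are disjoint. By (4), $\mathbb P(a_i+g\in\Omega_i)\ge1/2$ for large $N$. The likelihood ratio of $a_i+g$ to $g$ has second moment at most $e^{2MB^2/T^2}$. Cauchy–Schwarz therefore gives
$$\mathbb P(g\in\Omega_i)\ge\tfrac14e^{-2MB^2/T^2},\qquad\text{and so}\qquad k\le4e^{2MB^2/T^2}.$$

Since $T$ is arbitrary, $\{D(a):\|a\|\le B\}$ has $\epsilon$-nets of size $e^{o(N)}$. The elements of $\mathcal D$ with $\|a\|>1/\epsilon$ lie within $\epsilon$ of $0$. For the others, take $B=1/\epsilon$ and discretize the scalar factor. ∎

**Lemma 2.** *Let $u=u_N$ be deterministic unit vectors with $|u|_*\to0$. For every bounded continuous $F:\mathbb C\to\mathbb C$,*
$$\mathbb EF(X^\dagger u)\to\mathbb EF(\omega),\qquad\big\|\mathbb E[XF(X^\dagger u)]-\mathbb E[\bar\omega F(\omega)]\,u\big\|\to0 .$$

*Proof.* Let $a=a_N$ be any unit vectors with $a^\dagger u=0$, and fix $\lambda,\mu\in\mathbb C$. Uniformly in $s\in[0,1]$,
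$$\frac d{ds}\Big[e^{s^2|\lambda|^2}\psi(s\lambda u+\mu a)\Big]=e^{s^2|\lambda|^2}D(s\lambda u+\mu a)\cdot\lambda u\to0 .$$
Hence $\psi(\lambda u+\mu a)=e^{-|\lambda|^2}\psi(\mu a)+o(1)$. The left side is the joint characteristic function of $(X^\dagger u,X^\dagger a)$. Every subsequential limit of this pair is thus $(\omega,Y)$, with $Y$ independent of $\omega$.

Both coordinates are bounded in $L^2$, so $\mathbb EY=0$ and
$$a^\dagger\,\mathbb E[XF(X^\dagger u)]\to0,\qquad u^\dagger\,\mathbb E[XF(X^\dagger u)]\to\mathbb E[\bar\omega F(\omega)].$$
The sequence $a_N$ was arbitrary, which gives convergence in norm. ∎

The next two lemmas supply vectors to which Lemma 2 applies. We write $\mathbb E_{j-1}$ for expectation conditional on the past.

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_n$, with $n\le N$, be martingale differences in $\mathbb C^M$. Suppose that $\mathbb E_{j-1}(d\cdot\Delta_j)^2\le C\|d\|^2/N^2$ for all $d$, and that the variables $N\|\Delta_j\|^2$ are uniformly integrable over $j$ and $N$. Then $\mathbb E\big|\sum_j\Delta_j\big|_*\to0$.*

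*Proof.* We use the following statement in $\mathbb R^{2M}$, from [17, Lemma 3.3]. Let $A\prec bI$ be symmetric and $b'>b$. Put
$$B=(b'I-A)^{-1},\qquad U=B+\frac{B^2}{\operatorname{tr}(bI-A)^{-1}-\operatorname{tr}B}.$$
If $w^TUw\le1$, then $A+ww^T\prec b'I$ and $\operatorname{tr}(b'I-A-ww^T)^{-1}\le\operatorname{tr}(bI-A)^{-1}$.

Fix $\Lambda>1$. Let $w_j=\sqrt N\Delta_j$, $b_j=\Lambda(1+j/N)$ and $A_0=0$. Form $U_j$ from $A_{j-1},b_{j-1},b_j$ as above, and set
$$\chi_j=\mathbf 1\{w_j^TU_jw_j\le1\},\qquad A_j=A_{j-1}+\chi_jw_jw_j^T.$$
By induction, $A_j\prec2\Lambda I$ and $\operatorname{tr}(b_jI-A_j)^{-1}\le2M/\Lambda$. The denominator in $U_j$ is at least $(\Lambda/N)\operatorname{tr}B^2$, so $\operatorname{tr}U_j\le(2M+N)/\Lambda$. Markov's inequality gives $\mathbb P(\chi_j=0)\le C/\Lambda$.

Write $\Delta_j=\chi_j\Delta_j+(1-\chi_j)\Delta_j$ and center each part conditionally. The second parts form a martingale whose mean squared norm is at most $\max_j\mathbb E[N\|\Delta_j\|^2(1-\chi_j)]$. This tends to $0$ as $\Lambda\to\infty$, uniformly in $N$.

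For the first parts, take $d$ in a net $\mathcal N$ from Lemma 1 and put $y_j=\chi_j\,d\cdot\Delta_j$. The bound on $A_n$ gives $\sum y_j^2\le2\Lambda/N$. The terms with $|y_j|>\Lambda^2/N$ therefore have total absolute value at most $2/\Lambda$. Their conditional means have total absolute value at most $C/\Lambda^2$.

The remaining centered terms form a martingale with increments bounded by $2\Lambda^2/N$. By Azuma's inequality, its expected maximum over $d\in\mathcal N$ is at most
$$C\Lambda^2\sqrt{\ln|\mathcal N|/N}\to0 .$$
Replacing $\mathcal D$ by $\mathcal N$ costs at most $\epsilon\,\mathbb E\|\sum\Delta_j\|\le C\epsilon$. Let $N\to\infty$, then $\Lambda\to\infty$ and $\epsilon\to0$. ∎

**Lemma 4.** *There is a measurable label $\ell(h)$, taking $K_N=e^{o(N)}$ values, such that $\bar h=\mathbb E[h\mid\ell(h)]$ satisfies $\mathbb E|h-\bar h|_*\to0$.*

*Proof.* Take an $\epsilon$-net $\mathcal N\subset\mathcal D$ from Lemma 1, and start with a constant label $\ell_0$. Given $\ell_k$, put $\bar h_k=\mathbb E[h\mid\ell_k]$. Let $d_k\in\mathcal N$ maximize $d\cdot(h-\bar h_k)$, and set $\ell_{k+1}=(\ell_k,d_k)$. Then
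$$\mathbb E\,d_k\cdot(h-\bar h_k)=\mathbb E\,d_k\cdot(\bar h_{k+1}-\bar h_k)\le\big(\mathbb E\|\bar h_{k+1}-\bar h_k\|^2\big)^{1/2}.$$
The squares of the right sides sum to at most $M/N$. For some $k\le M/(N\epsilon^2)$ the right side is therefore at most $\epsilon$, and then $\mathbb E|h-\bar h_k|_*\le C\epsilon$. This label has at most $|\mathcal N|^k=e^{o(N)}$ values. Let $\epsilon\to0$ sufficiently slowly with $N$. ∎

### 3.2. Resolvent traces under a bounded tilt

For $\tau\in[0,1]$ and $\sigma>0$, let $c>0$ be the solution of
$$\frac c\rho+\frac{\alpha c}{\sigma+\tau c}=1.\tag{5}$$
It is unique and smooth in $(\tau,\sigma)$, because the left side has positive derivative in $c$. Put
$$m=\frac\alpha{\sigma+\tau c}=\frac1c-\frac1\rho,\qquad m_2=-\partial_\sigma m .$$
Implicit differentiation gives $\partial_\tau m=-c\,m_2$.

The next lemma is the Marchenko–Pastur law in the form we need.

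**Lemma 5.** *Suppose that each $h_j$, given $h_1,\dots,h_{j-1}$, has density at most a constant $K$ with respect to $\nu$. Let $n/N\to\tau$, $\sigma_N\to\sigma$ and $R=(\sigma_NI+\rho G_nG_n^\dagger)^{-1}$. Then, for $A\in\{I,\Theta\}$, in probability,*
$$\frac1N\operatorname{tr}AR\to m,\qquad\frac1N\operatorname{tr}AR^2\to m_2 .$$

*Proof.* We may take $\sigma_N=\sigma$. Define
$$T_j=\Big(\big(\sigma+c\tfrac{n-j}N\big)I+\rho G_jG_j^\dagger\Big)^{-1},\qquad a_j=\frac{\operatorname{tr}AT_j}N,\qquad\mu_j=\frac{\operatorname{tr}T_j}N .$$
Then $T_n=R$, $\|T_j\|\le1/\sigma$, and $a_0=\mu_0\to m$. The Sherman–Morrison formula and (H) give
$$N(a_j-a_{j-1})=\frac{\operatorname{tr}T_{j-1}AT_{j-1}}N\Big(c-\frac1{\rho^{-1}+\mu_{j-1}}\Big)+\epsilon_j,\qquad\mathbb E|\epsilon_j|\le C(\delta_N+N^{-1}).$$
The bracket has modulus at most $\rho^2|\mu_{j-1}-m|$. For $A=I$, Gronwall's inequality yields $\max_j\mathbb E|\mu_j-m|\to0$. Substituting this back gives $a_n\to m$ for $A=\Theta$ as well.

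The claim for $R^2$ follows from $\|R(\sigma)^2-(R(\sigma)-R(\sigma+\epsilon))/\epsilon\|\le\epsilon/\sigma^3$. ∎

### 3.3. Steering the interferers

Fix $r>r_0$ and define the quadratic form
$$V(w)=\frac{r\|w\|^2+w^\dagger\Theta w}{(1+r)^2}.$$

**Proposition 6.** *Let $w=w_N$ be bounded deterministic vectors with $|w|_*\to0$. Let $n_0\le N$ with $n_0/N\to1$. For every $\epsilon>0$,*
$$\liminf_{N\to\infty}\frac1N\ln\mathbb P\big(Z(w;G_{n_0})\le V(w)+\epsilon\big)\ge-\big(\Phi(r)-\Phi(r_0)\big).$$

*Proof.* We construct a tilted law $\mathbb Q$ of the columns, together with a trial vector $v$ for (1).

**Step 1: the schedule.** Put $\sigma(\tau)=1+r(1-\tau)$, and evaluate $c,m,m_2$ at $(\tau,\sigma(\tau))$. At $c=r$, the left side of (5) equals $r/\rho+\alpha r/(1+r)>1$. Hence $c(\tau)<r$. Also $c(1)=r_0$.

Set
$$\theta=\frac rc,\qquad p=\frac1c-\frac1r=m+\frac1\rho-\frac1r>0 .$$
Then
$$p'=(r-c)\,m_2,\qquad\int_0^1(\theta-1-\ln\theta)\,d\tau=\Phi(r)-\Phi(r_0).\tag{6}$$
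The first identity follows from $\partial_\tau m=-cm_2$ and $\sigma'=-r$. For the second, consider
$$\Psi(\tau)=\alpha\ln(\sigma+\tau c)+\tau\Big(\frac c\rho-\ln c\Big)+(1-\tau)\Big(\frac r\rho-\ln r\Big).$$
Its partial derivative in $c$ vanishes by (5), so $\Psi'=1-\theta+\ln\theta$. Its endpoint values are $\Phi(r)$ and $\Phi(r_0)$.

The proposition is trivial along subsequences where $w\to0$. By homogeneity, we may therefore assume $\|w\|=(1+r)\sqrt{p(0)}$.

**Step 2: the tilt.** Choose a continuous, compactly supported probability density $q$ on $\mathbb C$ with second moment $1$. Its relative entropy $\kappa$ with respect to $\mathcal{CN}(0,1)$ can be made arbitrarily small. Define
$$f_\tau(y)=\pi e^{|y|^2}\,\theta^{-1}q(y/\sqrt\theta).$$
These functions are jointly continuous and have a common compact support. They satisfy
$$\mathbb Ef_\tau(\omega)=1,\qquad\mathbb E|\omega|^2f_\tau(\omega)=\theta,\qquad\mathbb E(f_\tau\ln f_\tau)(\omega)=\theta-1-\ln\theta+\kappa.\tag{7}$$

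Start with $u_0=w/(1+r)$ and an empty vector $v_0$. At step $n$, evaluate the schedule at $n/N$ and write $\sigma_n=\sigma(n/N)$. Let $e_n=u_{n-1}/\|u_{n-1}\|$, or a fixed unit vector if $u_{n-1}=0$. Put
$$\varphi_n=\int f_{n/N}(\sqrt N\,h^\dagger e_n)\,\nu(dh).$$

If $\varphi_n\ge1/2$, draw $h_n$ with density $f_{n/N}(\sqrt N\,h^\dagger e_n)/\varphi_n$ relative to $\nu$, and set $s_n=c\sqrt p\;h_n^\dagger e_n$. Otherwise draw $h_n$ from $\nu$ and set $s_n=0$. For a constant $K$, all these densities are at most $K$, and $|s_n|\le K/\sqrt N$ almost surely.

Until Step 5, expectations are under this law $\mathbb Q$. Define
$$\xi_n=s_nh_n-\mathbb E_{n-1}[s_nh_n],\qquad R_n=(\sigma_nI+\rho G_{n-1}G_{n-1}^\dagger)^{-1},$$
$$u_n=u_{n-1}-R_n\xi_n,\qquad v_n=\begin{pmatrix}v_{n-1}-\rho G_{n-1}^\dagger R_n\xi_n\\ s_n\end{pmatrix}.$$
The new column receives the coefficient $s_n$, and the old columns absorb its noise $\xi_n$ by ridge regression. Direct substitution gives
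$$\sigma_nu_n+G_nv_n=w+\sum_{j\le n}\Big(\mathbb E_{j-1}[s_jh_j]-\frac rNu_{j-1}\Big).\tag{8}$$

**Step 3: the limiting dynamics.** Since $\|R_j\|\le1$, the differences $\Delta_j=-R_j\xi_j$ satisfy the hypotheses of Lemma 3. In particular, $\mathbb E\|u_n\|^2\le C$.

Fix $\tau\in(0,1)$ and take $n=\lceil\tau N\rceil$. Lemma 3 and $|w|_*\to0$ give $|u_{n-1}|_*\to0$ in probability. The martingale $\sum_ju_{j-1}\cdot\Delta_j$ has variance $O(1/N)$, so
$$\|u_{n-1}\|^2=p(0)+\sum_{j<n}\|\Delta_j\|^2+o_P(1).\tag{9}$$
Thus $\|u_{n-1}\|$ stays away from zero with probability tending to one, and $|e_n|_*\to0$ in probability.

We now apply Lemma 2 conditionally on the past, and use (7). In probability,
$$\varphi_n\to1,\qquad N\mathbb E_{n-1}|s_n|^2\to c^2p\theta=r-c,\qquad N\mathbb E_{n-1}[s_nh_n]-r\sqrt p\,e_n\to0.\tag{10}$$
By (2), $\|\mathbb E_{n-1}[s_nh_n]\|\le C/N$. Together with (H), this shows that, for Hermitian matrices $A$ that are uniformly bounded and determined by the past,
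$$N\mathbb E_{n-1}[\xi_n^\dagger A\xi_n]=(r-c)\frac{\operatorname{tr}A}N+o_P(1).\tag{11}$$
The left side is bounded by a constant. Dominated convergence in $\tau$ therefore turns sums over $n$ into integrals.

Take $A=R_n^2$ and use Lemma 5 and (6). We obtain
$$\sum_{j<n}\mathbb E_{j-1}\|\Delta_j\|^2\to p(\tau)-p(0)\quad\text{in }L^1.$$
The weak law for uniformly integrable martingale differences allows us to remove the conditional expectations. By (9), $\|u_{n-1}\|^2\to p(\tau)$ in probability. By orthogonality of the increments, $\mathbb E\|u_{n-1}\|^2\to p(\tau)$ as well.

The last limit in (10) now becomes $N\mathbb E_{n-1}[s_nh_n]-ru_{n-1}\to0$. This quantity is bounded in $L^2$, so it converges in $L^1$. Summing in (8) gives
$$w-G_{n_0}v_{n_0}-u_{n_0}\to0\quad\text{in probability.}\tag{12}$$

**Step 4: the value of the trial vector.** Put $W_n=\sigma_n\|u_n\|^2+\|v_n\|^2/\rho$. Expand the squares, noting that the terms linear in $\xi_n$ have mean zero and that
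$$\sigma_n\|R_n\xi_n\|^2+\rho\|G_{n-1}^\dagger R_n\xi_n\|^2=\xi_n^\dagger R_n\xi_n .$$
This gives
$$\mathbb E(W_n-W_{n-1})=\mathbb E\Big[-\frac rN\|u_{n-1}\|^2+\frac{|s_n|^2}\rho+\xi_n^\dagger R_n\xi_n\Big].$$
By Step 3 and Lemma 5,
$$\mathbb EW_{n_0}-W_0\to\int_0^1\big[-rp+(r-c)(\rho^{-1}+m)\big]\,d\tau=0,$$
because $rp=(r-c)/c$ and $\rho^{-1}+m=1/c$.

Next take $A=R_n(\Theta-I)R_n$ in (11). Its normalized trace tends to zero by Lemma 5. Hence
$$\mathbb E\,u_{n_0}^\dagger(\Theta-I)u_{n_0}=u_0^\dagger(\Theta-I)u_0+o(1).$$
Since $W_0=\|w\|^2/(1+r)$ and $\sigma_{n_0}\to1$, adding the two estimates gives
$$\mathbb E\Big[\|\Theta^{1/2}u_{n_0}\|^2+\frac{\|v_{n_0}\|^2}\rho\Big]=V(w)+o(1).$$
By Markov's inequality, (12) and (1), the event $\mathcal A=\{Z(w;G_{n_0})\le V(w)+\epsilon\}$ satisfies $\liminf\mathbb Q(\mathcal A)>0$.

**Step 5: the cost.** The log-likelihood ratio $\mathcal L=\ln(d\mathbb Q/d\mathbb P)$ is a sum of $n_0$ terms. Under $\mathbb Q$ their conditional second moments are bounded, because $f_\tau\ln^2f_\tau$ is bounded. Lemma 2 and (7) identify their conditional means. With (6), this gives
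$$\mathcal L/N\to\Phi(r)-\Phi(r_0)+\kappa\quad\text{in $\mathbb Q$-probability.}$$
Now use $\mathbb P(\mathcal A)\ge\mathbb E_{\mathbb Q}[e^{-\mathcal L}\mathbf 1_{\mathcal A}]$ and let $\kappa\to0$. ∎

### 3.4. Proof of the lower bound in Theorem 1

The vector $h_N$ need not satisfy $|h_N|_*\to0$. We cancel its structured part with $o(N)$ interferers and apply Proposition 6 to the remainder. This is the step that requires the users to share one law.

Put $r=\alpha/t-1>r_0$, and take the label of Lemma 4. Choose $L\to\infty$ so slowly that $L\ln(NK_N)=o(N)$. Let $n_0=N-1-L$, and write $h_N=\bar h+\eta$ with $\bar h=\mathbb E[h_N\mid\ell(h_N)]$.

Fix $\epsilon>0$. Call $h_N$ *good* if the following hold:

1. $V(\eta)\le t+\epsilon$.
2. $|\eta|_*\le(\mathbb E|\eta|_*)^{1/2}$.
3. Its cell, the set of vectors with the same label, has $\nu$-measure at least $1/(NK_N)$.
4. The conditional mean of $\|h\|^2$ on that cell is at most $\sqrt L$.

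We have $\mathbb EV(\eta)\le\mathbb EV(h_N)=M/(N(1+r))\to t$. By Markov's inequality, condition 1 has probability bounded away from zero. Conditions 2–4 have probability tending to one. Thus $\liminf\mathbb P(h_N\text{ is good})>0$.

Condition on a good $h_N$. With probability at least $(NK_N)^{-L}=e^{-o(N)}$, the $L$ vectors $h_{n_0+1},\dots,h_{N-1}$ all lie in its cell. Given this, with probability at least $1/2$ their average is within squared distance $2L^{-1/2}$ of $\bar h$. Taking all coefficients equal to $1/L$ then gives
$$Z\big(\bar h;[h_{n_0+1},\dots,h_{N-1}]\big)\le2\|\Theta\|L^{-1/2}+\frac1{\rho L}\to0 .$$

Independently of this, Proposition 6 gives $Z(\eta;G_{n_0})\le t+2\epsilon$ with probability at least $e^{-NJ_\rho(t)-o(N)}$. This is uniform over good $h_N$, since the proposition holds for every admissible sequence $w_N$.

On the intersection of the two events, the seminorm property gives $\sqrt z\le\sqrt{t+2\epsilon}+o(1)$. Therefore
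$$\liminf\frac1N\ln\mathbb P(z\le t+3\epsilon)\ge-J_\rho(t).$$
Replace $t$ by $t-3\epsilon$ and let $\epsilon\to0$. For ZF, use $z_{\rm zf}\le z$ and let $\rho\to\infty$. ∎

### 3.5. Sharpness

We use the equal-power case of the formula of Gao, Smith and Clark [5]. Let $g_0,\dots,g_k$ be independent $\mathcal{CN}(0,I_n/N)$ vectors, and let $\gamma=\rho\,g_0^\dagger(I+\rho\sum_{j\ge1}g_jg_j^\dagger)^{-1}g_0$. Then
$$\mathbb P(\gamma>x)=\mathbb P\Big(\mathrm{Poisson}\big(\tfrac{Nx}\rho\big)+\mathrm{Binomial}\big(k,\tfrac x{1+x}\big)\le n-1\Big),\tag{13}$$
where the two variables on the right are independent.

Let $\Theta=I$ and let $\nu$ be spherical. Multiplying the interferers by independent factors $\sqrt{\Gamma_j}$, as in Theorem 2, turns them into a Gaussian matrix $\tilde G$. With probability tending to one, independently of the $h_j$, all these $\Gamma_j$ exceed $1-\epsilon$. On that event, with $\rho'=\rho/(1-\epsilon)$,
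$$z\ge\tilde z:=h_N^\dagger(I+\rho'\tilde G\tilde G^\dagger)^{-1}h_N .$$
Hence $\mathbb P(z\le t)\le(1+o(1))\,\mathbb P(\tilde z\le t)$.

By unitary invariance, $\tilde z$ has the law of
$$\frac MN\big[(I+\rho'\tilde G\tilde G^\dagger)^{-1}\big]_{11}=\frac{M/N}{1+\gamma}.$$
Here $\gamma$ is the SINR of the *transposed* channel, so it obeys (13) with $n=N-1$, $k=M-1$ and $\rho'$ in place of $\rho$.

Put $x=M/(Nt)-1$, which tends to $r=\alpha/t-1>r_0$. Chernoff's bound with parameter $r_0/x<1$ gives
$$\mathbb P(\tilde z\le t)\le\Big(\frac x{r_0}\Big)^{N-2}e^{-N(x-r_0)/\rho'}\Big(\frac{1+r_0}{1+x}\Big)^{M-1}.$$
As $N\to\infty$ and then $\epsilon\to0$, the exponential rate of the right side tends to $-(\Phi(r)-\Phi(r_0))=-J_\rho(t)$. The optimal exponent is thus the upper-tail exponent of [1] with the roles of $M$ and $N$ exchanged.

For ZF, $Nz_{\rm zf}/M$ has the $\mathrm{Beta}(M-N+1,N-1)$ distribution, whose lower tail gives $J_\infty$. This completes the proof of Theorem 1. ∎

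### 3.6. Proof of Theorem 2

Set $r=\rho/(1+\rho t)$ and $\lambda=t(1+r)/\alpha$. Since $t<z_{\rm erg}$, we have $r>r_0$ and $\lambda<1$.

The event that $\Gamma_N\le\lambda$ and $\Gamma_j\ge1-\epsilon$ for all $j<N$ has probability $e^{-N\alpha(\lambda-1-\ln\lambda)+o(N)}$. On this event $z\le\lambda z'$, where $z'$ is the value of (1) without gains, at signal to noise ratio $(1-\epsilon)\rho$.

Apply Theorem 1 to $z'$ at the threshold $t/\lambda=\alpha/(1+r)$, and let $\epsilon\to0$. The resulting exponent is
$$\alpha(\lambda-1-\ln\lambda)+\Phi(r)-\Phi(r_0).$$
Substituting $r$ and $\lambda$ shows that this equals $E_0(t)$ plus a constant. It vanishes at $t=z_{\rm erg}$, so it is $I_\rho(t)$. The ZF bound follows on letting $\rho\to\infty$.

The Rayleigh channel is the case of spherical $\nu$ and $\Theta=I$. For it, (13) with $n=M$, $k=N-1$, $x=\rho t$ and Chernoff parameter $z_{\rm erg}/t$ gives the matching upper bound. For ZF, $Nz_{\rm zf}$ is $\mathrm{Gamma}(M-N+1,1)$, which gives $I_\infty$. ∎

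## 4. The Role of the Assumptions

### 4.1. Users with different laws can avoid outage

The example uses cubic chirps of the type introduced by Alltop [20]. Let $M\ge5$ be prime, $N\le M$ and $\Theta=I$. Give user $j$ the vector
$$h_j(k)=N^{-1/2}\exp\big(2\pi i\,(jk^3+a_jk^2+b_jk)/M\big),\qquad k\in\mathbb F_M,$$
where all $a_j,b_j$ are independent and uniform on $\mathbb F_M$.

Each of these laws satisfies (H). Averaging over $b_j$ gives isotropy. The pair $(k-l,\,k^2-l^2)$ determines $(k,l)$ when $k\ne l$, and $(k+l,\,k^2+l^2)$ determines $\{k,l\}$. By orthogonality of characters, both quantities in (H) have mean square at most $2\|A\|_{HS}^2/N^2=O(1/N)$.

Weil's bound says that a complete exponential sum of a cubic polynomial over $\mathbb F_M$ has modulus at most $2\sqrt M$. Hence $|h_i^\dagger h_j|\le2\sqrt M/N$ for $i\ne j$. By Cauchy–Schwarz, every realization satisfies
$$z\ge\frac{\|h_N\|^4}{\|h_N\|^2+\rho\|G_{N-1}^\dagger h_N\|^2}\ge\frac{M/N}{1+4\rho},$$
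and the same holds for every user. Below this level the outage probability is zero. Thus independence and (H) alone do not imply Theorem 1.

### 4.2. A weaker ZF bound without (H)

We have not proved the sharp bound without (H). For ZF, the following elementary estimate limits what any i.i.d. ensemble could gain.

**Proposition 7.** *Let $\alpha>1$, and let the columns $h_j$ of $H$ be i.i.d. with any law such that $\mathbb E\|h\|^2\le M/N$. For $0<t<\alpha-1$,*
$$\liminf\frac1N\ln\mathbb P(z_{\rm zf}\le t)\ge-(\alpha-1)\ln\frac{2(\alpha-1)}t .$$

This exponent exceeds $J_\infty(t)$ by at most $(\alpha-1)\ln2+\ln\alpha$.

*Proof.* We may assume $\mathbb P(z_{\rm zf}=0)\le N^{-4}$. Then the event $\mathcal G$ that $h_1,\dots,h_{N-2}$ are linearly independent has probability at least $1-N^{-3}$.

Start with $S_0=\{0\}$. Let $x_n,y_n$ be the projections of $h_N,h_{n+1}$ onto $S_n^\perp$. Let $\hat x_n,\hat y_n$ be their normalizations, using a common fixed unit vector of $S_n^\perp$ when a projection is zero. Put $S_{n+1}=S_n\oplus\mathbb C\hat y_n$.

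Given $S_n$, the vectors $\hat x_n,\hat y_n$ are i.i.d. in dimension $M-n$. Hence $B_n=|\hat x_n^\dagger\hat y_n|^2$ has mean at least $1/(M-n)$. Since $\|x_{n+1}\|^2=\|x_n\|^2(1-B_n)$,
$$\ln\|x_{N-2}\|^2\le\ln\alpha+\frac{\|h_N\|^2}\alpha-1-\sum_{n<N-2}B_n .$$
The right side is at least $-N-C$ and has mean at most $\ln(\alpha-1)+o(1)$. For any fixed $\zeta>\alpha-1$, Markov's inequality gives $\mathbb P(\|x_{N-2}\|^2\le\zeta)\ge1/(CN)$.

Fix $0<\varsigma<t/2$. By Rogers' covering theorem [21], the ball of radius $\sqrt\zeta$ in $S_{N-2}^\perp$ can be partitioned into $k=(\zeta/\varsigma)^{M-N}e^{o(N)}$ cells, each contained in a ball of radius $\sqrt\varsigma$. By Cauchy–Schwarz, the probability that $\mathcal G$ holds and $x_{N-2},y_{N-2}$ share a cell is at least $1/(CN^2k)$.

Given this, $\|x_{N-2}-y_{N-2}\|^2$ has mean at most $2\varsigma$. It is therefore at most $t$ with probability at least $1-2\varsigma/t$. On $\mathcal G$ it bounds $z_{\rm zf}$ from above. Let $\zeta\downarrow\alpha-1$ and $\varsigma\uparrow t/2$. ∎

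## 5. Conclusion

For i.i.d. users satisfying (H), with a common bounded receive correlation of fixed trace, the largest outage exponent is $J_\rho$ for the MMSE receiver and $J_\infty$ for the ZF receiver. The spherical ensemble attains it at all thresholds below the ergodic value simultaneously. With independent Rayleigh gains, the exponent of [1] is already optimal in this class.

The proof uses neither an eigenvalue density nor independence of the entries. It rests on the fact that concentration of quadratic forms confines non-Gaussian behavior to a set of subexponential size. Whether the sharp bound holds for every i.i.d. ensemble of the same mean power remains open.

## References

1. A. L. Moustakas, *Tails of random matrix diagonal elements: the case of the Wishart inverse*, arXiv:1104.1910.
2. A. L. Moustakas and P. Kazakopoulos, *SINR statistics of correlated MIMO linear receivers*, arXiv:1209.3047.
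3. D. Tse and S. Hanly, *Linear multiuser receivers: effective interference, effective bandwidth and user capacity*, IEEE Trans. Inf. Theory 45 (1999).
4. D. Tse and O. Zeitouni, *Linear multiuser receivers in random environments*, IEEE Trans. Inf. Theory 46 (2000).
5. H. Gao, P. J. Smith and M. V. Clark, *Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels*, IEEE Trans. Commun. 46 (1998).
6. Z. Bai and W. Zhou, *Large sample covariance matrices without independence structures in columns*, Statist. Sinica 18 (2008).
7. P. Yaskov, *The necessary and sufficient conditions in the Marchenko–Pastur theorem*, arXiv:1511.02711.
8. R. Ma and T. Misiakiewicz, *The anisotropic local law for sample covariance matrices under quadratic-form concentration*, arXiv:2609.09440.
9. A. Fey, R. van der Hofstad and M. Klok, *Large deviations for eigenvalues of sample covariance matrices, with applications to mobile communication systems*, arXiv:0712.3650.
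10. A. Guionnet and J. Husson, *Large deviations for the largest eigenvalue of Rademacher matrices*, Ann. Probab. 48 (2020).
11. N. Cook, R. Ducatez and A. Guionnet, *Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices*, arXiv:2302.14823.
12. P. Hall and K.-C. Li, *On almost linearity of low dimensional projections from high dimensional data*, Ann. Statist. 21 (1993).
13. H. Leeb, *On the conditional distributions of low-dimensional projections from high-dimensional data*, arXiv:1304.5943.
14. R. Latała, *Estimates of moments and tails of Gaussian chaoses*, Ann. Probab. 34 (2006).
15. R. Eldan, *Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations*, Geom. Funct. Anal. 28 (2018).
16. A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).
17. J. Batson, D. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, arXiv:0808.0163.
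18. N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).
19. P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.
20. W. O. Alltop, *Complex sequences with low periodic correlations*, IEEE Trans. Inf. Theory 26 (1980).
21. C. A. Rogers, *Covering a sphere with spheres*, Mathematika 10 (1963).
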